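\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\Var{\mathsf{Var}}
\def\tr{\mathop{\mathsf{Tr}}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Hm{\mathbf{H}}
\def\Rm{\mathbf{R}}
\def\Tm{\mathbf{T}}
\def\Qm{\mathbf{Q}}
\def\Xm{\mathbf{X}}
\def\Id{\mathbf{I}}
\def\H{\mathsf{H}}

\begin{document}
\title{A Three-Replica Theorem for Gaussian Disorder and the Extension
from Integer Replicas for MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replica analyses compute the positive integer moments of a partition function
$Z$, find that their logarithm is quadratic in the order, and conclude that
$\ln Z$ is Gaussian. Moments alone do not justify this, since they do not
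determine the log-normal law. We justify it in two general settings.

In the first, $Z$ is the likelihood ratio of an arbitrary random signal in white
Gaussian noise or, equivalently, a normalized partition function with Gaussian
disorder. Here three replicas suffice. With $\sigma^2=\ln\E Z^2$ and
$\delta=\ln\E Z^3-3\sigma^2$, the Wasserstein distance from $Z$ to a log-normal
variable is at most a universal constant times $\delta/\min(1,\sigma^2)$, and this
order is optimal. For a sequence of signals, three conditions, each required at
some amplitude, are equivalent: the limit laws of $Z$ are log-normal with unit
mean; after a vanishing change of the prior, $\sigma$ is bounded and $\delta\to0$;
contiguity holds and no bit of the signal can be estimated. They imply Gaussianity
at every amplitude below a contiguous one, with no moment assumption there. At
larger amplitudes, along a subsequence and with countably many exceptions, the
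limit is log-normal up to a deterministic factor, possibly zero.

The second setting is the mutual information of MIMO channels whose fading
satisfies a Gaussian concentration inequality at the usual large-system scale.
Here the integer moments over an SNR interval determine the limit law, whereas
those at a single SNR do not.
\end{abstract}

\section{Introduction}

The replica method has supplied the asymptotic statistics of the mutual
information of many MIMO channels. Moustakas {\em et al.}~\cite{mss} applied it
to correlated Rayleigh fading, and Taricco~\cite{taricco} to separately-correlated
Rician fading. One evaluates $g(\nu)=\ln\E[Z^\nu]$ for $\nu=1,2,\ldots$, finds a
quadratic polynomial up to a vanishing error, and reads off the mean, the variance
and the Gaussianity of $\ln Z$. The assumptions are listed
in~\cite[Sec.~III-A]{taricco}: extension from the positive integers, interchange
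of limits, and replica symmetry.

The third assumption concerns an ordinary integral, and can be checked case by
case. The first two are of a different nature. The normalized moments converge to
those of a log-normal law, and infinitely many other laws have the same
moments~\cite{heyde}. Thus even a rigorous evaluation of every integer moment does
not prove the conclusion. The general difficulty has long been
recognized~\cite{vhp,tanaka} and is still described as open~\cite{bms}.

For this reason the predictions have been proved one model at a time, by other
means. Hachem {\em et al.}~\cite{hkns} proved the central limit theorem predicted
in~\cite{taricco} by martingale methods, under spectral norm bounds. For spin
glasses and detection problems, the tools include cluster
expansions~\cite{alr,chl}, cycle counts~\cite{janson,bb} and the cavity
method~\cite{ekj,ej}. Barra and Guerra~\cite{bg} computed integer moments for a
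Hopfield model, and needed a separate argument to reach real orders. Several of
these results stop at a second-moment threshold or a similar technical one, and
both~\cite{bb} and~\cite{ej} ask whether Gaussianity persists up to the actual
phase transition.

The closest model-independent result we know is due to Chen~\cite{chen}:
$g(\nu)/\nu$ is convex whenever $\ln Z$ is a convex function of a Gaussian vector.
This gives the sign of the defect $\delta$ studied below, but no approximation of
the law.

This paper shows that the passage from integer moments to Gaussian statistics is
itself a theorem. Its contributions are the following.
\begin{itemize}
\item {\em Three replicas suffice} (Theorem~\ref{th.three}). If $\ln Z$ is a convex
function of a Gaussian vector, then $g(1),g(2),g(3)$ bound the distance to
log-normality, with a universal constant and the optimal order.
\item {\em The criterion is necessary} (Theorem~\ref{th.equiv}). For signals in
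Gaussian noise and bounded variance, a unit-mean log-normal limit occurs at some
amplitude if and only if the three-replica test is passed at some amplitude, after
a vanishing change of the prior. Another equivalent condition is that contiguity
holds and no bit of the signal leaks.
\item {\em One amplitude suffices} (Theorem~\ref{th.all}). The Gaussian formula
obtained at a small amplitude continues analytically through the interior of the
contiguous range. Beyond that range it holds up to a deterministic factor, along a
subsequence and with countably many exceptional amplitudes.
\item {\em MIMO mutual information} (Theorem~\ref{th.mimo}). The determinant
of~\cite{taricco} is not in the preceding class. For it we prove the first two
replica assumptions, provided that the fading is concentrated and that all integer
moments are evaluated over an SNR interval.
\end{itemize}
No symmetry or product structure is assumed. The results concern fluctuations; we
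make no claim about replica symmetry breaking or about any particular saddlepoint
evaluation.

Theorem~\ref{th.three} is similar in spirit to the fourth moment theorem of Nualart
and Peccati~\cite{np}. Its proof starts from Ehrhard's inequality, used as
in~\cite{pv}, and from the sign-change argument of Karlin and Novikoff~\cite{kn}.
The polynomials in the proof of Theorem~\ref{th.all} are model-free analogues of
the cycle counts of~\cite{janson,bb}. Lemma~\ref{lem.lp} is related to Kahane's
decomposition of multiplicative chaos~\cite{kahane} and to Junk's moment bounds for
polymers~\cite{junk}.

\subsection{Notation}

$G$ is a standard real Gaussian variable, with distribution function $\Phi$, and
$L_\sigma=\exp(\sigma G-\sigma^2/2)$. $W(X,Y)$ is the least value of $\E|X-Y|$ over
all couplings, and $\Rightarrow$ denotes convergence in law. We write $\|X\|_p$ for
the $L^p$ norm and $\|A\|_{(3)}=(\tr|A|^3)^{1/3}$. The letters $C,c$ denote positive
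universal constants, which may change from line to line.

\section{Channel models}

\subsection{Signals in Gaussian noise}

Let $y$ be a standard Gaussian vector in $\R^d$, and let $x$ be an independent
signal with an arbitrary law $\pi$. Put
$\Lambda_v(y)=\exp(\langle v,y\rangle-|v|^2/2)$. The likelihood ratio of the
observation $sx+y$ against pure noise is
\[
  Z(s)=Z(s;y)=\int\Lambda_{sx}(y)\,\pi(dx).
\]
It has unit mean, and its logarithm is convex in $y$. Every partition function with
a Gaussian Hamiltonian on a finite state space takes this form after division by
its mean. If the Hamiltonian is centered with constant variance, the amplitude $s$
is the inverse temperature.

For bounded $f$ we write $Z_f(s)=\int f(x)\Lambda_{sx}\,\pi(dx)$, and
$Z_\Gamma$ when $f$ is the indicator of $\Gamma$.

\subsection{MIMO channels}

Let $\Hm$ be a random $n_R\times n_T$ matrix, which absorbs the input covariance,
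and let $n=\min(n_R,n_T)$. The mutual information at SNR $\rho$ is
$I(\rho)=\ln\det(\Id+\rho\Hm\Hm^\H)$, and the partition function is
$e^{-I(\rho)}$. We call the fading {\em $\kappa$-concentrated} if every real $f$
that is Lipschitz for the Frobenius norm is integrable and satisfies
\begin{equation}\label{eq.conc}
  \E\exp\{f(\Hm)-\E f(\Hm)\}\le\exp\{\kappa\,\mathrm{Lip}(f)^2/n\}.
\end{equation}
This follows from a logarithmic Sobolev inequality with constant
$O(1/n)$~\cite{ledoux}. In particular, it holds with bounded $\kappa$ for Gaussian
fading whose covariance has spectral norm $O(1/n)$, whatever the line-of-sight
matrix. This includes the hypotheses of~\cite[Th.~IV.1]{taricco}.

\subsection{Asymptotic setting}

We consider sequences of models indexed by $N\to\infty$, of arbitrary dimensions,
and often omit the index. An amplitude $s$ is {\em contiguous} if the sequence
$Z_N(s)$ is uniformly integrable. Equivalently, the law of $sx+y$ is contiguous to
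that of $y$; in statistical physics this is called weak disorder.

Changing $\pi_N$ by $o(1)$ in total variation changes $Z_N(s)$ by $o(1)$ in $L^1$,
uniformly in $s$. It therefore affects neither contiguity nor limit laws.

\section{Cumulant generating function and three replicas}

Let $g(\nu)=\ln\E Z^\nu$, and set
\[
  \sigma^2=g(2)-2g(1),\qquad \delta=g(3)-3g(2)+3g(1).
\]
Neither quantity changes when $Z$ is rescaled. The defect $\delta$ vanishes exactly
when $g(0),\ldots,g(3)$ lie on a parabola. For a signal in noise, let
$q_{ab}=\langle x^a,x^b\rangle$ be the overlaps of independent replicas. Then
\begin{equation}\label{eq.mom}
  \E Z(s)^2=\E e^{s^2q_{12}},\qquad
  \E Z(s)^3=\E e^{s^2(q_{12}+q_{13}+q_{23})}.
\end{equation}

\begin{theorem}\label{th.three}
Let $Z=e^{F(y)}$ with $F:\R^d\to\R$ convex, $\E Z=1$, $\E Z^3<\infty$ and
$\sigma>0$. Then $\delta\ge0$ and
\begin{equation}\label{eq.W}
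  W(Z,L_\sigma)\le \frac{C\delta}{\min(1,\sigma^2)}.
\end{equation}
Moreover, with $\eta=\delta/\min(1,\sigma^3)$, for all real $t$,
\begin{align}
  \Big|\E[Z;\ln Z\le t]-\Phi\Big(\frac{t-\sigma^2/2}{\sigma}\Big)\Big|
    &\le C\sqrt\eta, \label{eq.K1}\\
  \Big|\P(\ln Z\le t)-\Phi\Big(\frac{t+\sigma^2/2}{\sigma}\Big)\Big|
    &\le Ce^{\sigma^2/2}\sqrt\eta. \label{eq.K0}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.three}.
\end{IEEEproof}

\begin{remark}
For a signal in noise, \eqref{eq.K1} concerns the log-likelihood ratio when the
signal is present, and it needs no bound on the variance. Also, the best detection
probability at false-alarm level $\alpha$ is the integral of the quantile function
of $Z$ over $(1-\alpha,1)$. By \eqref{eq.W}, it is within
$C\delta/\min(1,\sigma^2)$ of $\Phi(\Phi^{-1}(\alpha)+\sigma)$, the value for a known
signal of energy $\sigma^2$.
\end{remark}

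\begin{remark}
The order in \eqref{eq.W} is attained in both regimes. For antipodal signalling,
$Z=e^{-s^2/2}\cosh(sG)$. As $s\to0$ we have $\delta\asymp\sigma^3$ and
$W\asymp\sigma$, because $(Z-1)/\sigma\to(G^2-1)/\sqrt2$. For on-off keying,
$Z=\epsilon+(1-\epsilon)L_\tau$. As $\tau\to\infty$ we have
$\delta\to-3\ln(1-\epsilon)$, while the test function $\min(z,1)$ gives
$\liminf W\ge\epsilon$.
\end{remark}

\section{Asymptotic Gaussianity}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{th.equiv}
For any sequence of signal laws $\pi_N$, the following are equivalent.
\begin{itemize}
\item[(R)] There are $s_0>0$ and laws $\pi_N'$, each with bounded support and with
$\|\pi_N'-\pi_N\|_{\rm TV}\to0$, whose likelihood ratios $Z_N'(s_0)$ satisfy
$\sup_N\sigma_N<\infty$ and $\delta_N\to0$.
\item[(G)] For some $s_1>0$, every limit in law of a subsequence of $Z_N(s_1)$ is of
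the form $L_\sigma$ with $0\le\sigma<\infty$.
\item[(B)] Some $s_1>0$ is contiguous and satisfies
\[
  \sup_{|f|\le1}\E\big|\E[f(x)\mid s_1x+y]-\E f(x)\big|\to0 .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.equiv}.
\end{IEEEproof}

Thus every central limit theorem of type (G), however it was obtained, forces the
three-replica test to be passed at a smaller amplitude. The next result goes in the
other direction, towards larger amplitudes.

\subsection{Continuation in the amplitude}

Under (R), $\E Z_N'(s)^2$ is a power series in $s^2$ with nonnegative coefficients,
bounded at $s_0$. Along a subsequence, therefore,
\begin{equation}\label{eq.V}
  \ln\E Z_N'(s)^2\to V(s^2),\qquad 0<s<s_0,
\end{equation}
with $V$ analytic at the origin. Write $V(t)=\sum_{k\ge1}v_kt^k$, let
$s_*^2\in(0,\infty]$ be the radius of convergence, and use the series to define
$V(s^2)$ for all $s<s_*$.

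\begin{theorem}\label{th.all}
Assume (R) and \eqref{eq.V}. Then all $v_k$ are nonnegative, and the following hold.
\begin{enumerate}
\item If $s_1$ is contiguous, then $s_1\le s_*$ and, for every $s<s_1$,
\[
  \ln Z_N(s)\Rightarrow\mathcal N\big(-\tfrac12V(s^2),\,V(s^2)\big).
\]
\item Every subsequence has a further subsequence for which there is a
nonincreasing $\theta:(0,\infty)\to[0,1]$, equal to $1$ on $(0,s_0]$ and to $0$ on
$(s_*,\infty)$, such that
\[
  Z_N(s)\Rightarrow\theta(s)\,L_{\sqrt{V(s^2)}}
\]
at every $s$ where $\theta$ is right-continuous. The limit is read as $0$ when
$\theta(s)=0$.
\item In case 1 (with $\theta=1$), and in case 2 when $\theta(s)>0$, the mean and
variance of $\ln Z_N(s)$ converge to those of the limit, and
\[
  g_N(\nu)\to\nu\ln\theta(s)+\tfrac12\nu(\nu-1)V(s^2)
  \quad\text{for every real }\nu<1 .
\]
\item For every $s$ and $m$, there is a polynomial of degree at most $m$ in the
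observation that converges in law to $\mathcal N(0,V_m)$ under noise and to
$\mathcal N(V_m,V_m)$ under signal, where $V_m=\sum_{k\le m}v_ks^{2k}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.all}.
\end{IEEEproof}

\begin{remark}
No moment condition is imposed at the amplitude $s$. The integer moments there may
be exponentially large, and the formula found at small amplitude still holds near
$\nu=0$. Together with Theorem~\ref{th.equiv}, this shows that the free energy cannot
be Gaussian at one contiguous amplitude and non-Gaussian at another in the interior
of the contiguous range. By part 4, polynomial detectors of bounded degree are
arbitrarily close to optimal in that interior.
\end{remark}

\begin{remark}
The factor $\theta$ cannot be removed, and the three-replica computation does not
determine it. With probability $1-\theta_0$, append to the signal one of
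$\lceil e^N\rceil$ orthogonal words of energy $2N/\bar s^2$, in new coordinates. This
multiplies $Z_N(s)$ by an independent factor whose first three moments tend to $1$
for $s<\bar s/\sqrt3$. By the classical threshold for orthogonal signalling, the
factor tends in probability to $1$ for $s<\bar s$ and to $\theta_0$ for $s>\bar s$.
\end{remark}

\subsection{MIMO mutual information}

Let $g_N(\nu,\rho)=\ln\E e^{-\nu I_N(\rho)}$.

\begin{theorem}\label{th.mimo}
Let $\Hm_N$ be $\kappa$-concentrated, with $\kappa$ independent of $N$. Let
$\mathcal P\subset(0,\infty)$ have an accumulation point in $(0,\infty)$.
\begin{enumerate}
\item Suppose that, for every $\rho\in\mathcal P$ and every positive integer $\nu$,
\begin{equation}\label{eq.rep}
  g_N(\nu,\rho)=-\nu\mu_N(\rho)+\tfrac12\nu^2w_N(\rho)+o(1).
\end{equation}
Then, for every $\rho>0$, the variance of $I_N(\rho)$ is bounded, and all limit laws
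of $I_N(\rho)-\E I_N(\rho)$ are Gaussian (possibly degenerate). For
$\rho\in\mathcal P$, \eqref{eq.rep} holds for every real $\nu$, and
\[
  \E I_N(\rho)-\mu_N(\rho)\to0,\qquad \Var I_N(\rho)-w_N(\rho)\to0 .
\]
\item Let $\Hm_N'$ be another $\kappa$-concentrated sequence. If
$g_N(\nu,\rho)-g_N'(\nu,\rho)\to0$ for all $\rho\in\mathcal P$ and all positive
integers $\nu$, then the same holds for all $\rho\in\mathcal P$ and all real $\nu$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.mimo}.
\end{IEEEproof}

\begin{remark}
A single SNR is not enough. Let $X$ have Heyde's density
$\Phi'(u)(1+\frac12\sin2\pi u)$, so that
\[
  \E e^{\nu X}=e^{\nu^2/2}\big(1+\tfrac12e^{-2\pi^2}\sin2\pi\nu\big).
\]
Take $\Hm=(1+X/n)\Id_n$. A bounded perturbation of the Gaussian density satisfies a
logarithmic Sobolev inequality~\cite{ledoux}, so \eqref{eq.conc} holds. The variable
$I(1)-n\ln2$ tends to $X$ and is dominated by $|X|$. Hence \eqref{eq.rep} holds at
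$\rho=1$ for every integer $\nu$, with $\mu=n\ln2$ and $w=1$. Yet the limit is not
Gaussian, and the predicted mean is wrong by $\E X=\pi e^{-2\pi^2}$.
\end{remark}

\section{Analytic example: Noncoherent detection of a MIMO transmission}

Condition (R) can often be checked with the ordinary central limit theorem. Suppose
that, under $\pi_N'$, the triple $(q_{12},q_{13},q_{23})$ converges in law to three
independent copies of a variable $q$, and that $\sup_N\E e^{t_0q_{12}}<\infty$ for some
$t_0>0$. For $6s_0^2\le t_0$, H\"older's inequality makes both integrands in
\eqref{eq.mom} uniformly integrable. Then (R) holds, with $V(t)=\ln\E e^{tq}$.

As an illustration, let a receiver with $N$ antennas observe
$s\Hm\Xm/\sqrt N$ in unit-variance complex white noise. Assume that:
\begin{itemize}
\item $\Hm=\Rm^{1/2}\Hm_w\Tm^{1/2}$, where $\Hm_w$ has iid standard complex Gaussian
entries, $n_T$ and $\Tm$ are fixed, $\Rm$ has bounded spectral norm, and
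$\tr\Rm^2/N\to r$;
\item $\Xm$ has $m$ iid columns, with $m/N\to\alpha$, drawn from a fixed bounded,
centered, proper law with covariance $\Qm$.
\end{itemize}
The overlap is $q_{ab}=2\,\mathrm{Re}\tr(\mathbf A_{ab}\mathbf B_{ab})$, where
$\mathbf A_{ab}=\Hm_b^\H\Hm_a/\sqrt N$ and $\mathbf B_{ab}=\Xm_a\Xm_b^\H/\sqrt N$.
The six matrices of the three pairs are uncorrelated normalized sums of independent
terms, so they converge to independent Gaussian matrices.

For the exponential moment, condition on $\tr(\Hm\Hm^\H)\le\beta N$ with $\beta$
large, an event of probability tending to one. The entries of $\mathbf A_{ab}$ and
$\mathbf B_{ab}$ are then uniformly sub-Gaussian, which is enough.

Let $\lambda_j$ be the eigenvalues of $\Qm^{1/2}\Tm\Qm^{1/2}$. The limit overlap is
$q=2\sqrt{\alpha r}\,\mathrm{Re}\sum_{j,k}\sqrt{\lambda_j\lambda_k}\,\zeta_{jk}\zeta'_{jk}$,
with independent standard complex Gaussian $\zeta_{jk},\zeta'_{jk}$. Hence
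\[
  V(s^2)=-\sum_{j,k}\ln\big(1-\alpha r\lambda_j\lambda_ks^4\big).
\]
By Theorem~\ref{th.all}, the log-likelihood ratio is asymptotically Gaussian with this
variance throughout the interior of the contiguous range, for every such
constellation.

\section{Conclusions}

For Gaussian disorder, asymptotic Gaussianity with bounded variance is decided by
three integer moments at one small amplitude, after a vanishing change of the prior.
The resulting formula holds throughout the interior of the contiguous range. For the
mutual information of concentrated MIMO channels, the integer moments over an SNR
interval determine the limit law. In both cases, a rigorous evaluation of the
relevant integer moments completes the proof. Locating the end of the contiguous
range remains a model-dependent problem.

\appendices

\section{Known results}\label{app.known}

{\em (P1) Ehrhard's inequality}~\cite{ehrhard}. For convex sets $A,B$ of positive
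Gaussian measure $\gamma$ and $0<t<1$,
\[
  \Phi^{-1}\gamma(tA+(1-t)B)\ge t\,\Phi^{-1}\gamma(A)+(1-t)\,\Phi^{-1}\gamma(B).
\]
Applied to the sublevel sets of a convex $F$, it shows that
$\{(u,t):\P(F(y)\le t)\ge\Phi(u)\}$ is convex. This set is the epigraph of the
nondecreasing function $\psi$ for which $F(y)$ has the law of $\psi(G)$. So $\psi$ is
convex; we call it the {\em profile} of $F(y)$. Under convergence in law, profiles
converge pointwise and the limit profile is convex.

{\em (P2) The noise operator.} Let $U_rf(y)=\E f(ry+\sqrt{1-r^2}\,y')$, with $y'$ an
independent copy of $y$. It is a contraction of $L^1$, and it multiplies Hermite
polynomials of degree $k$ by $r^k$; the latter rule defines $U_r$ for complex
$|r|\le1$. Since $U_r\Lambda_v=\Lambda_{rv}$, we have $Z_f(rs)=U_rZ_f(s)$. We use
three dimension-free facts.
\begin{itemize}
\item On polynomials of a given degree, all $L^p$ norms with $2\le p<\infty$ are
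equivalent~\cite[Ch.~5]{ghs}.
\item If $f\ge0$, $b'<b<1$ and $r^2\le(1-b)/(1-b')$, then
$\|U_rf\|_{b'}\ge\|f\|_b$ (Borell~\cite{borell}).
\item For $1<p<\infty$, $U_{e^{-\tau}}$ is a contraction of $L^p$ when
$|\arg\tau|<\frac\pi2(1-|2/p-1|)$ (Stein~\cite[Ch.~III]{stein}).
\end{itemize}

\section{Proof of Theorem~\ref{th.three}}\label{app.three}

By (P1), we may take $Z=e^{\psi(G)}$ and $L=L_\sigma=e^{\ell(G)}$, where
$\ell(u)=\sigma u-\sigma^2/2$. The function $h=\psi-\ell$ is convex, and $Z,L$ have
the same first two moments. Assume $h\not\equiv0$, the other case being trivial.

{\em 1) An exact identity.} Since $\E Z=\E L$, the function $h$ takes both signs, and
$\{h<0\}$ is an interval $(a,b)$. Suppose that only one endpoint, $u_0$, is finite.
By monotonicity of $\psi$ and $\ell$, the variable $(Z-L)(Z+L-2e^{\ell(u_0)})$ then
has constant sign and is not almost surely zero. But its mean is zero. So $a$ and $b$
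are both finite.

Put $A=e^{\ell(a)}$ and $B=e^{\ell(b)}$. By monotonicity, $Z$ and $L$ always lie in the
same one of the intervals $(0,A]$, $[A,B]$, $[B,\infty)$. In the middle one $Z\le L$,
and in the other two $Z\ge L$. Therefore
\begin{equation}\label{eq.id}
  D:=\int_L^Z(z-A)(z-B)\,dz\ge0,\qquad
  \E D=\tfrac13(\E Z^3-\E L^3)=\tfrac13e^{3\sigma^2}(e^\delta-1).
\end{equation}
In particular $\delta\ge0$.

A Gaussian shift gives $\E Z^j/\E L^j=\E e^{jh(G+j\sigma)}$. Jensen's inequality then
yields
\begin{equation}\label{eq.jensen}
  h(\sigma)\le0,\qquad h(2\sigma)\le0,\qquad h(3\sigma)\le\delta/3 .
\end{equation}
Hence $a\le\sigma$ and $b\ge2\sigma$. With $h_-=\max(-h,0)$, the same shift gives
\begin{equation}\label{eq.hminus}
  W(Z,L)\le\E|Z-L|=2\E(L-Z)_+\le2\E h_-(G+\sigma).
\end{equation}
Below, $\delta_0$ is a sufficiently small universal constant.

{\em 2) The case $\sigma\ge1$.} Since $W\le2$, we may assume $\delta\le\delta_0$. Let
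$m=-h(2\sigma)\ge0$. Convexity and \eqref{eq.jensen} give
\[
  h(u)\ge-(m+\delta)(1+|u-2\sigma|/\sigma)\quad\text{for all }u .
\]
So $W\le6(m+\delta)$, and it remains to prove $m\le C\delta$.

If $b\le5\sigma/2$, then $0=h(b)\le-(1-t)m+t\delta/3$ for some $t\le1/2$. Thus
$m\le\delta/3$.

If $b>5\sigma/2$, then $B\ge e^{2\sigma^2}$, and $h\le-m/2$ on
$[2\sigma,2\sigma+1/4]$ by convexity. Let $G$ lie in this interval, and put
$m'=\min(m,1)$. Then $[Le^{-m'/2},L]\subset[Z,L]$, and every $z$ in the former
interval satisfies $e^{1/2}A\le z\le e^{-1/4}B$. For such $z$ we have
$(z-A)(B-z)\ge cze^{2\sigma^2}$, so $D\ge cm'L^2e^{2\sigma^2}$. Since
\[
  \E[L^2;\,2\sigma\le G\le2\sigma+1/4]=e^{\sigma^2}\P(0\le G\le1/4),
\]
identity \eqref{eq.id} gives $m'\le C\delta$. For small $\delta_0$ this forces $m=m'$.

{\em 3) The case $\sigma<1$.} We have $W\le\E|Z-1|+\E|L-1|\le C\sigma$, so we may
assume $\delta\le\delta_0\sigma^3$. Let $G=u\in[0,17]$ be at distance at least $1$ from
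$a$ and $b$. If $|\ln z-\ell(u)|\le\sigma/2$, then $z\ge c$, $|z-A|\ge c\sigma$ and
$|z-B|\ge c\sigma$. Hence $D\ge c\sigma^2\min(|h(u)|,\sigma/2)$.

Such values $u$ have measure at least $1$ in each of $[0,5]$, $[6,11]$ and $[12,17]$.
By \eqref{eq.id}, each of these intervals contains a point $u_i$ with
$\min(|h(u_i)|,\sigma/2)\le C\delta/\sigma^2$. For small $\delta_0$ this means
$|h(u_i)|\le C\delta/\sigma^2$. Extend the chord through $u_1,u_2$ to the right of
$u_2$, and the chord through $u_2,u_3$ to the left of $u_2$. By convexity,
$h(u)\ge-C(1+|u|)\delta/\sigma^2$ for all $u$. Now \eqref{eq.hminus} proves
\eqref{eq.W}.

{\em 4) Distribution functions.} By \eqref{eq.W}, both $W$ and $W/\sigma$ are at most
$C\eta$, and we may assume $\eta\le1$. Let $\chi$ be a $1$-Lipschitz step from $1$ to
$0$, of unit width. The function $z\chi((\ln z-t)/w)$ is $(1+1/w)$-Lipschitz. Under the
measure $L\,d\P$, the variable $\ln L$ has law $\mathcal N(\sigma^2/2,\sigma^2)$. So
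the left side of \eqref{eq.K1} is at most $W(1+1/w)+w/\sigma$.

The density of $L$ is at most $e^{\sigma^2}/\sigma$. Using $\chi((z-t)/w)$, the left
side of \eqref{eq.K0} is therefore at most $W/w+we^{\sigma^2}/\sigma$. Optimizing over
$w$ gives both bounds. \hfill$\blacksquare$

\section{Higher moments after expurgation}\label{app.lp}

The next lemma needs no hypothesis on $\pi$. It converts tightness at one amplitude
into moment bounds at smaller amplitudes.

\begin{lemma}\label{lem.lp}
Fix $s_1>0$ and $M>1$. Let $A_x=\{y:Z(s_1;y+s_1x)\le M\}$ and
$\Gamma=\{x:\P(A_x)\ge1/M\}$. Then
\begin{equation}\label{eq.mass}
  \pi(\Gamma)\ge\E[Z(s_1);Z(s_1)\le M]-1/M .
\end{equation}
If $r=s/s_1<1$, $1<p<1/r^2$ and $b=1-pr^2$, then
\[
  \E Z_\Gamma(s)^p\le M^{(p-1)(1+1/b)}.
\]
\end{lemma}
\begin{IEEEproof}
We have $\E[Z(s_1);Z(s_1)\le M]=\int\P(A_x)\,\pi(dx)\le\pi(\Gamma)+1/M$, which is
\eqref{eq.mass}.

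Put $w(x,y)=(U_r1_{A_x})(y-sx)$. A Gaussian shift gives
\[
  U_r\big[\Lambda_{s_1x}1_{\{Z(s_1)\le M\}}\big](y)=\Lambda_{sx}(y)\,w(x,y).
\]
Integrating over $x$, we obtain the pointwise bound
\[
  \int\Lambda_{sx}\,w\,d\pi=U_r\big[Z(s_1)1_{\{Z(s_1)\le M\}}\big]\le M .
\]
By H\"older's inequality, $Z_\Gamma(s)^p\le M^{p-1}\int_\Gamma\Lambda_{sx}w^{1-p}\,d\pi$.
Take expectations and shift $y$ by $sx$:
\[
  \E Z_\Gamma(s)^p\le M^{p-1}\int_\Gamma\E(U_r1_{A_x})^{1-p}\,\pi(dx).
\]
Borell's inequality with $b'=1-p$ bounds the integrand by
$\P(A_x)^{-(p-1)/b}\le M^{(p-1)/b}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th.equiv}}\label{app.equiv}

Write $\pi(f)=\int f\,d\pi$. By Bayes' rule, the limit in (B) says that
\begin{equation}\label{eq.B}
  \sup_{|f|\le1}\|Z_f(s_1)-\pi(f)Z(s_1)\|_1\to0 .
\end{equation}

{\em (R) implies (G).} Theorem~\ref{th.three}, together with $W\le C\sigma$ for
$\sigma<1$, gives $W(Z_N'(s_0),L_{\sigma_N})\le C(\delta_N+\delta_N^{1/3})\to0$.

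{\em (G) implies (B).} All limit laws have unit mean, so $Z=Z_N(s_1)$ is uniformly
integrable. By linearity it suffices to prove \eqref{eq.B} along an arbitrary sequence
$0\le f_N\le1$. Pass to a subsequence such that $(Z,Z_f/Z)\Rightarrow(L,Y)$ and
$\pi(f)\to\bar f$. Here $L$ is log-normal, $0\le Y\le1$, and $\E LY=\bar f$.

For $a>0$, the logarithm of $Z+aZ_f$ is convex in $y$. By (P1), $\ln L+\ln(1+aY)$ has a
convex profile. That profile differs from the affine profile of $\ln L$ by at most
$\ln(1+a)$. A bounded convex function on $\R$ is constant. So $L(1+aY)$ has the law of
a multiple of $L$, and comparing means identifies the multiple as $1+a\bar f$.

Comparing second moments for all $a>0$ gives $\E L^2Y=\bar f\,\E L^2$ and
$\E L^2Y^2=\bar f^2\,\E L^2$. Thus $Y=\bar f$ almost surely. Uniform integrability now
yields \eqref{eq.B}.

{\em (B) implies (R).} After conditioning on a large ball, we may assume that each
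$\pi_N$ has bounded support. Let $s_0=s_1/3$. Let $\pi^M$ be $\pi$ conditioned on the
set $\Gamma$ of Lemma~\ref{lem.lp}, and let $Z^M$ be its likelihood ratio. By uniform
integrability and \eqref{eq.mass}, $\inf_N\pi(\Gamma)\to1$ as $M\to\infty$.

Fix a large $M$. By the lemma, $Z^M(s_0)$ is bounded in $L^4$ and $Z^M(\sqrt3s_0)$ is
bounded in $L^2$. The second bound says that the kernel
$K(x,x')=e^{s_0^2\langle x,x'\rangle}$ is bounded in $L^3(\pi^M\times\pi^M)$.

Applying $U_{1/3}$ shows that \eqref{eq.B} holds at $s_0$. Use it for $f1_\Gamma$ and for
$1_\Gamma$. This gives $Z^M(s_0)-Z(s_0)\to0$ and
$Z^M_f(s_0)-\pi^M(f)Z^M(s_0)\to0$ in $L^1$, uniformly over $|f|\le1$. The $L^4$ bound
upgrades the second limit to $L^2$. With $\lambda=\E Z^M(s_0)^2$, it follows that
\begin{equation}\label{eq.cut}
  \sup_{|f|,|f'|\le1}\Big|\iint f(x)\,(K(x,x')-\lambda)\,f'(x')\,d\pi^Md\pi^M\Big|\to0 .
\end{equation}

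We now count triangles, as in the theory of quasi-random graphs~\cite{cgw}. By
\eqref{eq.mom} and telescoping, $\E Z^M(s_0)^3-\lambda^3$ is a sum of three integrals
over triangles $(x^1,x^2,x^3)$. Each has one edge $K-\lambda$, and each of its other two
edges is $K$ or $\lambda$. Any triangle integral is bounded by the product of the $L^2$
norms of its edges. So truncating the other two edges at level $T$ costs
$O(T^{-1/2})$, by the $L^3$ bound. The truncated integral tends to zero: fix the vertex
opposite to $K-\lambda$ and apply \eqref{eq.cut}. Hence $\delta_N\to0$ for each fixed
large $M$.

Finally, for two such values $M,M'$, the difference $Z^M(s_0)-Z^{M'}(s_0)$ tends to zero
in $L^1$, and hence in $L^2$. So $\limsup_N\lambda$ is finite and independent of $M$.
Letting $M=M_N\to\infty$ slowly enough gives (R). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th.all}}\label{app.all}

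Until Step 5, we replace $\pi_N$ by $\pi_N'$ and drop the prime. Expand
$Z_f(s)=\sum_ks^kP_k[f]$, where $P_k[f]$ belongs to the $k$th Hermite space, and put
$P_k=P_k[1]$. Let $A_k$ be the nonnegative operator on $L^2(\pi)$ with kernel
$\langle x,x'\rangle^k/k!$. Then
\[
  \E P_k[f]^2=\langle f,A_kf\rangle .
\]
By \eqref{eq.V} and Vitali's theorem, $m_{k,N}=\langle1,A_k1\rangle$ converges to $m_k$,
where $\sum_km_kt^k=e^{V(t)}$. By (P2), each $P_k$ is bounded in every $L^p$.

{\em 1) The operators are almost of rank one.} Let $K=\sum_ks_0^{2k}A_k$, let $J$ be the
projection on the constants, and let $J'=I-J$. By \eqref{eq.mom},
$\lambda=\E Z(s_0)^2=\langle1,K1\rangle$ and $\E Z(s_0)^3=\tr K^3$. With $b=J'K1$, block
multiplication gives
\[
  \tr K^3=\lambda^3+3\lambda\|b\|^2+3\langle b,Kb\rangle+\tr(J'KJ')^3 .
\]
All terms are nonnegative, so (R) implies $\|J'KJ'\|_{(3)}\to0$.

Since $0\le s_0^{2k}A_k\le K$, the norms $\|A_k\|_{(3)}$ are bounded and
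$\|J'A_kJ'\|_{(3)}\to0$. By the Cauchy--Schwarz inequality,
$\|J'A_k1\|^2\le m_{k,N}\|J'A_kJ'\|\to0$. Consequently $B_k=A_k-m_kJ$ satisfies
\begin{equation}\label{eq.rank1}
  \|B_k\|_{(3)}\to0,\qquad \sup_{|f|\le1}\|P_k[f]-\pi(f)P_k\|_2\to0 .
\end{equation}

{\em 2) The signal acts as a deterministic shift.} From
$\Lambda_{rx'}(y+sx)=e^{rs\langle x,x'\rangle}\Lambda_{rx'}(y)$ we get
\begin{equation}\label{eq.shift}
  P_k(y+sx)=\sum_{j=0}^ks^j\big(m_jP_{k-j}(y)+\epsilon_{jk}\big),\qquad
  \epsilon_{jk}=P_{k-j}[B_j(x,\cdot)](y).
\end{equation}
Averaging over $x$ and $y$, and using H\"older's inequality for traces,
\[
  \E\epsilon_{jk}^2=\tr(B_jA_{k-j}B_j)\le\|B_j\|_{(3)}^2\|A_{k-j}\|_{(3)}\to0 .
\]
For $0\le s\le s_0$ we also have
$\E|P_k(y+sx)|^p=\E[Z(s)|P_k|^p]\le\sqrt\lambda\,\|P_k\|_{2p}^p$. Polynomial
interpolation at $k+1$ values of $s$ shows that the coefficients in \eqref{eq.shift} are
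bounded in every $L^p$. Hence $\epsilon_{jk}\to0$ in every $L^p$ with $p<\infty$.

Define $\xi_1,\xi_2,\ldots$ by the identity of formal power series
\begin{equation}\label{eq.xi}
  \sum_{k\ge0}r^kP_k=\exp\Big\{\sum_{k\ge1}r^k\xi_k-\tfrac12V(r^2)\Big\}.
\end{equation}
Thus $\xi_k$ is $P_k$ plus a polynomial in $P_1,\ldots,P_{k-1}$ whose coefficients do not
depend on $N$, and it has degree at most $k$ in $y$. Up to the errors $\epsilon_{jk}$,
\eqref{eq.shift} multiplies the series \eqref{eq.xi} by $e^{V(rs)}$. Therefore
\begin{equation}\label{eq.xishift}
  \xi_k(y+sx)=\xi_k(y)+v_ks^k+o(1),
\end{equation}
where the error is a polynomial in $s$ of bounded degree whose coefficients vanish in
every $L^p$.

{\em 3) The $\xi_k$ are asymptotically Gaussian.} Let $\mathbb L$ be a subsequential limit
of the functionals $F\mapsto\E F(\xi)$ on polynomials. Regard $P_k$ as a polynomial in
$\xi$ through \eqref{eq.xi}. Compare the coefficients of $s^k$ in
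$\E[Z(s)F(\xi)]=\E F(\xi(y+sx))$. By \eqref{eq.xishift},
\begin{equation}\label{eq.cm}
  \mathbb L[P_kF]=[s^k]\ \mathbb L\big[F(\xi_1+v_1s,\ \xi_2+v_2s^2,\ldots)\big].
\end{equation}
Give $\xi_j$ the weight $j$. The products $P_{k_1}\cdots P_{k_l}$ with $\sum k_i\le w$ span
the polynomials of weight at most $w$. By induction on the weight, \eqref{eq.cm} and
$\mathbb L[1]=1$ determine $\mathbb L$.

If all $v_k\ge0$, independent $\mathcal N(0,v_k)$ variables satisfy \eqref{eq.cm}, by the
Gaussian shift formula. The identities are polynomial in the $v_k$, so the functional given
by Wick's rule satisfies them for arbitrary real $v_k$. Hence $\mathbb L$ is that functional,
and $v_k=\mathbb L[\xi_k^2]\ge0$. By the method of moments for Gaussian laws, the $\xi_k$
converge jointly to independent $\mathcal N(0,v_k)$ variables.

By \eqref{eq.xishift}, the polynomial $T_m=\sum_{k\le m}s^k\xi_k$ proves part 4.

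{\em 4) Continuation.} By (P2) and Jensen's inequality, $\E\min(Z_N(s),M)$ is nonincreasing
in $s$. By Helly's theorem, choose a subsequence along which it converges for all $s$ and all
integers $M$. Set
\[
  \theta(s)=\sup_M\lim_N\E\min(Z_N(s),M).
\]
Then $\theta$ is nonincreasing, it equals $1$ on $(0,s_0]$, and every limit in law $Z_\infty$
of $Z_N(s)$ has mean $\theta(s)$.

Splitting on the event $\{T_m>V_m/2\}$ and using part 4, we have, for $V_m>0$,
\[
  \lim_N\E\min(Z_N(s),M)\le(M+1)\,\Phi(-\sqrt{V_m}/2).
\]
For $s>s_*$ we have $V_m\to\infty$, so $\theta(s)=0$.

Let $\theta$ be right-continuous at $s$, and let $Z_\infty$ be the limit of $Z_N(s)$ along a
further subsequence. If $\theta(s)=0$, then $Z_\infty=0$. Otherwise choose $s<s_2<s_1$ with
$\theta(s_1)>0$, so that $s_1\le s_*$, and choose $1<p<s_1^2/s_2^2$. Let $\Gamma$ be the set of
Lemma~\ref{lem.lp}. For every $M'$,
\[
  \E[Z(s_1);Z(s_1)\le M]\ge\E\min(Z(s_1),M')-M'/M .
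\]
So \eqref{eq.mass} gives
\begin{equation}\label{eq.theta}
  \liminf_{M\to\infty}\liminf_{N\to\infty}\pi(\Gamma)\ge\theta(s_1).
\end{equation}

Fix $M$, and pass to a subsequence with $\pi(\Gamma)\to a$. The random function $Z_\Gamma(z)$
is entire, and $Z_\Gamma(s_2)$ is bounded in $L^p$ by the lemma. By Stein's theorem,
$Z_\Gamma(z)$ is bounded in $L^p$, uniformly in $N$ and in $z\in\Omega$, where
\[
  \Omega=\{0\}\cup\big\{s_2e^{-\tau}:|\arg\tau|<\tfrac\pi2(1-|2/p-1|)\big\}.
\]
This set contains $[0,s_2)$ and a disc around the origin, and it is open and connected. By the
mean value inequality and Montel's theorem, the laws of $Z_\Gamma(\cdot)$ are tight in the space
of holomorphic functions on $\Omega$.

Take a joint limit of $Z_\Gamma(\cdot)$ and the $\xi_k$. By \eqref{eq.rank1} and \eqref{eq.xi},
the limit function has the same Taylor coefficients at the origin as
\[
  a\exp\Big\{\sum_kz^k\xi_k-\tfrac12V(z^2)\Big\},
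\]
where the $\xi_k$ are now independent $\mathcal N(0,v_k)$ variables. This expression is almost
surely holomorphic for $|z|<s_*$. By the identity theorem, the two functions agree on $[0,s]$.
Thus $Z_\Gamma(s)\Rightarrow aL_{\sqrt{V(s^2)}}$.

Since $Z\ge Z_\Gamma$, the variable $Z_\infty$ stochastically dominates $aL_{\sqrt{V(s^2)}}$.
Let $M\to\infty$ and then $s_1\downarrow s$. By \eqref{eq.theta}, $Z_\infty$ dominates
$\theta(s)L_{\sqrt{V(s^2)}}$. The two variables have the same mean, so they have the same law.
This proves part 2.

If $s_1$ is contiguous, then $\theta=1$ on $(0,s_1]$ along every subsequence. This proves part 1.

{\em 5) Moments.} Return to the original $\pi_N$, and suppose $\theta(s)>0$. By (P1), the profiles
of $\ln Z_N(s)$ are convex and converge pointwise to an affine function. They are therefore bounded
below by $-\beta(1+|u|)$, with $\beta$ independent of $N$. So every negative moment of $Z_N(s)$ is
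bounded. Together with $\E Z_N(s)=1$, this gives the uniform integrability needed for part 3.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th.mimo}}\label{app.mimo}

Carlson's theorem in $\nu$ alone does not apply, because the limiting moment generating function may
grow like $e^{c\nu^2}$. We use the SNR as a second complex variable.

\begin{lemma}\label{lem.carlson}
Let $\mathcal D=\{\rho:\mathrm{Re}(1/\rho)>w_0\}$ with $w_0>0$. Let $F$ be holomorphic on
$\C\times\mathcal D$, with $|F(\nu,\rho)|\le\beta e^{\beta|\rho||\nu|^2}$ for some $\beta>0$. If
$F(\nu,\rho)=0$ for all positive integers $\nu$ and all $\rho\in\mathcal D$, then $F\equiv0$.
\end{lemma}
\begin{IEEEproof}
Fix $\nu$, and let $|\rho|$ be so small that
$m=\lfloor1/(98\beta|\rho|)\rfloor\ge\max(1,|\nu|)$. Apply the maximum principle to
$F(z,\rho)/\prod_{j=1}^m(z-j)$ on $|z|\le7m$. It gives
\[
  |F(\nu,\rho)|\le\beta e^{49\beta|\rho|m^2}(2m/6m)^m\le\beta e^{-m/2}.
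\]
So $w\mapsto F(\nu,1/w)$ is bounded and holomorphic in a half-plane, where it decays exponentially
in $|w|$. Such a function vanishes identically~\cite[\S5.8]{titchmarsh}.
\end{IEEEproof}

For $\mathrm{Re}\,\rho>0$, write $I(\rho)=\sum_{i\le n}\ln(1+\rho u_i^2)$, where the $u_i$ are the
singular values of $\Hm$. For $u\ge0$,
\[
  \Big|\frac{d}{du}\ln(1+\rho u^2)\Big|\le\frac{2|\rho|u}{\sqrt{1+|\rho|^2u^4}}\le\sqrt{2|\rho|}.
\]
The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $I(\rho)$ is
$\sqrt{2n|\rho|}$-Lipschitz. By \eqref{eq.conc}, the holomorphic functions
\[
  M_N(\nu,\rho)=\E\exp\{-\nu(I_N(\rho)-\E I_N(\rho))\}
\]
satisfy $|M_N|\le e^{2\kappa|\rho||\nu|^2}$ on $\C\times\{\mathrm{Re}\,\rho>0\}$. In particular the
variances are bounded. By Montel's theorem, it suffices to identify an arbitrary locally uniform
subsequential limit $M$.

We have $M(0,\rho)=1$ and $\partial_\nu M(0,\rho)=0$, and $|M|\le e^{2\kappa}$ for
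$|\nu|\le|\rho|^{-1/2}$. By the Schwarz lemma, $M(j,\rho)=1+O(|\rho|)$ for $j=1,2$. So for large
$w_0$, the functions $a_j(\rho)=\ln M(j,\rho)$ are holomorphic and $O(|\rho|)$ on $\mathcal D$.

{\em Part 1.} Eliminating $\mu_N$ and $w_N$ from \eqref{eq.rep} gives, for integers $\nu\ge2$ and
$\rho\in\mathcal P$,
\[
  M(\nu,\rho)\,M(1,\rho)^{\nu(\nu-2)}=M(2,\rho)^{\nu(\nu-1)/2}.
\]
By the identity theorem, this holds whenever $\mathrm{Re}\,\rho>0$. Lemma~\ref{lem.carlson} therefore
applies to
\[
  F(\nu,\rho)=M(\nu,\rho)-\exp\big\{\tfrac12\nu(\nu-1)a_2(\rho)-\nu(\nu-2)a_1(\rho)\big\}.
\]
Since $F\equiv0$ and $\partial_\nu M(0,\rho)=0$, we obtain
\[
  M(\nu,\rho)=\exp\big\{\tfrac12\nu^2\,\partial_\nu^2M(0,\rho)\big\}
\]
on $\C\times\mathcal D$, and then for all $\mathrm{Re}\,\rho>0$. Thus, for every $\rho>0$ and every
real $\nu$,
\[
  g_N(\nu,\rho)=-\nu\,\E I_N(\rho)+\tfrac12\nu^2\,\Var I_N(\rho)+o(1).
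\]
This proves Gaussianity. Comparison with \eqref{eq.rep} at $\nu=1,2$ identifies the mean and the
variance.

{\em Part 2.} Let $M,M'$ be limits along a common subsequence. For positive integers $\nu$,
\[
  M(\nu,\rho)\,M'(1,\rho)^\nu=M'(\nu,\rho)\,M(1,\rho)^\nu ,
\]
first on $\mathcal P$ and then for all $\mathrm{Re}\,\rho>0$. Lemma~\ref{lem.carlson} gives
$M=M'e^{\nu(a_1-a_1')}$ on $\C\times\mathcal D$. Differentiating at $\nu=0$ shows that $a_1=a_1'$, so
$M=M'$ everywhere. The hypothesis at $\nu=1$ then gives $\E I_N(\rho)-\E I_N'(\rho)\to0$ on
$\mathcal P$, and the claim follows. \hfill$\blacksquare$

\end{document}
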